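# A Short Proof of the Width Guarantee for Bets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bets algorithm of Voráček and Orabona builds a confidence interval for the mean of a bounded random variable by betting against each candidate mean. Their main theorem says that, with high probability, it rejects every candidate lying at least $\sigma\sqrt{(2+c)\log(1/\delta)/n}$ below the sample mean, once $n$ exceeds a threshold of order $c^{-4}$. We give a short, self-contained proof for the same algorithm and with the same threshold. The only concentration tool is Kolmogorov's inequality, applied to three martingales that do not depend on the candidate. The rest is a deterministic calculation that covers all candidates at once. A brief additional argument shows that the theorem also holds with $c=0$.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. copies of a random variable $X\in[0,1]$ with mean $\mu$ and variance $\sigma^2>0$, and let $\bar X$ be their average. When $\sigma$ is known, Bernstein's inequality gives a lower confidence bound for $\mu$ at level $1-\delta$ whose leading terms are
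$$
\bar X-\sigma\sqrt{\frac{2\log\frac1\delta}{n}}. \tag{1}
$$
Voráček and Orabona [1] showed that a betting algorithm, called Bets, approaches (1) without knowing $\sigma$, and they quantified how fast.

Bets runs a separate game for each candidate mean $m\in[0,1]$, with stakes that depend on both the past data and $m$. An analysis must therefore control a continuum of randomly weighted sums, accurately enough to retain the constant $2$ in (1).

**Contributions.** We reprove the theorem of [1] in full (Theorem 2). The main observation is that only one of these weighted sums needs a concentration inequality, namely the one at $m=\mu$. Every other sum can be compared with it term by term (Proposition 5). The proof needs no exponential inequality, no discretization of the candidates, and no separate analysis of the wealth in early and late rounds. We then show that the slack $c$ can be removed (Theorem 3).

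## 2 Related Work

Empirical Bernstein bounds were developed by Audibert, Munos and Szepesvári [2] and by Maurer and Pontil [3]. Waudby-Smith and Ramdas [4] proposed fixed-horizon bets of the form $\sqrt{2\log(1/\delta)/(nv)}$, where $v$ is a running variance estimate. Shekhar and Ramdas [5] proved that the limiting width of the resulting interval is almost surely at most that of Bernstein's. Their bets do not depend on $m$, and that result has no rate.

The closest work is [1], which contains the only previous proof of Theorem 2 that we know of. It derives two concentration propositions from inequalities of Bennett and Freedman type. It then bounds the wealth separately in a warm-up phase and a convergent phase, and balances six small constants. Two of its steps need more justification than is given there. The bets are replaced by a lower bound inside a sum whose terms have both signs, and a martingale bound for one sequence of bets is used for all $m$, although the bets vary with $m$. Our argument needs neither step.

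Several ideas below come from [1]: comparing with the ideal constant bet, expanding the logarithm to second order, and expanding $(X-m)^2$ to treat all $m$ together. So does the pairing of a maximal inequality with the $n/t^2$ regularizer, which builds on [2]. Our last step first confines the surviving candidates to a window of order $n^{-1/2}$ and then refines the bound, as in [5]. Wang and Ramdas [6] use Lipschitz continuity of plug-in bets for a uniform comparison with constant bets, at the coarser level of growth rates.

More recent procedures attain the smaller width of the central limit theorem [7, 8]. Those results concern different algorithms and give no guarantee for Bets.

## 3 A Game with a Constant Bet

This section is only motivation. Throughout the paper, let
$$
L=\log\tfrac1\delta,\qquad \eta=\sqrt{2L/n}.
$$
For a candidate $m\in[0,1]$, let
$$
\varepsilon=\mu-m,\qquad \tau=\sqrt{\mathbb E[(X-m)^2]}=\sqrt{\sigma^2+\varepsilon^2}\in[\sigma,1].
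$$

Suppose that a player knows $\tau$ and multiplies her wealth by $1+\frac\eta\tau(X_t-m)$ in round $t$. Since $\sum_t(X_t-m)^2\approx n\tau^2$, her final log-wealth is about
$$
\frac\eta\tau\sum_{t=1}^n(X_t-m)-\frac{\eta^2}{2\tau^2}\sum_{t=1}^n(X_t-m)^2\approx\frac{n\eta}{\tau}(\bar X-m)-L .
$$
This reaches $L$ when $\bar X-m\ge\tau\eta$. For $m$ near $\mu$ we have $\tau\approx\sigma$, which gives (1). Our task is to show that estimating $\tau$ costs little.

## 4 Testing by Betting

Let $\ell_t(m)\in[0,1]$ be a function of $X_1,\dots,X_{t-1}$. The wealth after $s$ rounds is
$$
W_s(m)=\prod_{t=1}^s\bigl(1+\ell_t(m)(X_t-m)\bigr).
$$
A candidate $m$ is *rejected* if $W_s(m)\ge1/\delta$ for some $s\le n$. Otherwise it *survives*.

**Proposition 1 (Ville's inequality [9]).** *A nonnegative martingale with $W_0=1$ satisfies $\mathbb P\{\max_{s\le n}W_s\ge1/\delta\}\le\delta$.*

The process $W_s(\mu)$ is such a martingale. Hence the test has confidence level $1-\delta$ for every $n$ and every choice of bets, and it remains to determine which candidates it rejects.

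## 5 The Bets Algorithm

Bets imitates the player of Section 3, replacing $\tau^2$ with a regularized running estimate.

> **Algorithm 1 (Bets, Algorithm 3 of [1]).** Given $\alpha,\delta\in(0,1)$, $m\in[0,1]$ and $n$, set $a=10\log\frac8\alpha$. In round $t$, use
> $$
> v_t(m)=\min\left\{1,\ \frac1{t-1}\sum_{i<t}(X_i-m)^2+\frac{an}{(t-1)^2}\right\},\qquad
> \ell_t(m)=\min\left\{1,\ \frac{\eta}{\sqrt{v_t(m)}}\right\}.
> $$
> In the first round the regularizer is infinite, so $v_1(m)=1$. Reject $m$ as soon as $\log W_t(m)\ge L$.

When the bet is not clipped, it differs from the ideal bet $\eta/\tau$ by $\eta\, r_t(m)$, where
$$
r_t(m)=\frac1{\sqrt{v_t(m)}}-\frac1\tau .
$$
To first order, the cost of estimation is thus $\eta\sum_t r_t(m)(X_t-m)$. Taking absolute values term by term would lose a non-vanishing amount of log-wealth, so we need cancellation. At $m=\mu$ the sum is a martingale, which supplies it. For the difference between the sums at $m$ and at $\mu$, absolute values suffice. They cost $O(n^{1/4}|\varepsilon|)$, which is small compared with the drift of order $n^{1/2}|\varepsilon|$.

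**Theorem 2 (Voráček and Orabona [1]).** *Let $X\in[0,1]$ have variance $\sigma^2>0$, and let $\alpha,\delta\in(0,1)$ and $c>0$. There is $n_0=n_0(\alpha,\delta,\sigma^2,c)$ such that the following holds for each $n\ge n_0$. With probability at least $1-\alpha$, Algorithm 1 simultaneously rejects all $m\in[0,1]$ with*
$$
m\le\bar X-\sigma\sqrt{\frac{(2+c)\log\frac1\delta}{n}} .
$$
*For fixed $\alpha,\delta,\sigma^2$, one can take $n_0=O(c^{-4})$ as $c\to0$.*

Appendix A gives the proof, which needs only the final wealth. The algorithm also rejects when the wealth crosses $1/\delta$ earlier, as in the running intersections of [4]. Appendix B uses this to strengthen the result.

**Theorem 3.** *The rejection guarantee of Theorem 2 also holds for $c=0$, with $n_0=n_0(\alpha,\delta,\sigma^2)$. In particular, $n_0$ can be chosen independently of $c$.*

Applying either theorem to $1-X$ gives the corresponding statement for upper confidence bounds.

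**Conclusions.** The width guarantee of Bets follows from second moments and one deterministic comparison between candidates. The argument does not cover the target-recalculating algorithm STaR-Bets, which is also outside the theorem of [1].

## A Proof of Theorem 2

We write $O(x)$ for a quantity of absolute value at most $Cx$, where $C$ depends only on $\alpha,\delta,\sigma^2$. Named constants and the thresholds implicit in "large $n$" have the same dependence. In particular, none depends on $m$, $c$, the round, or the sample.

Let $Z_t=X_t-\mu$ and $e_t=\min\{1,\sqrt n/t\}$. Then $|Z_t|\le1$, $|\varepsilon|\le1$, and
$$
\sum_{t=1}^ne_t^2\le\int_0^\infty\min\{1,n/x^2\}\,dx=2\sqrt n,\qquad
\sum_{t=1}^ne_t\le\sum_{t=1}^n\sqrt{e_t}\le\sum_{t=1}^n\frac{n^{1/4}}{\sqrt t}\le2n^{3/4}. \tag{2}
$$

We use the following classical inequality.

**Proposition 4 (Kolmogorov's inequality for martingales [10]).** *If $D_1,\dots,D_n$ are martingale differences with $\sum_t\mathbb E[D_t^2]\le V$, then $\max_{s\le n}\bigl|\sum_{t\le s}D_t\bigr|\le2\sqrt{V/\alpha}$ with probability at least $1-\alpha/4$.*

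Both $Z_t$ and $Z_t^2$ lie in intervals of length $1$, so their variances are at most $1/4$. Hence the event
$$
E=\Bigl\{\ \Bigl|\sum_{t\le s}Z_t\Bigr|\le\sqrt{n/\alpha}\ \text{ and }\ \Bigl|\sum_{t\le s}(Z_t^2-\sigma^2)\Bigr|\le\sqrt{n/\alpha}\ \text{ for all }s\le n\Bigr\}
$$
has probability at least $1-\alpha/2$. This event controls the bets for every candidate.

**Proposition 5.** *On $E$, for all $t\le n$ and all $m\in[0,1]$,*
$$
r_t(m)=O(e_t)\qquad\text{and}\qquad r_t(m)-r_t(\mu)=O\bigl(|\varepsilon|\sqrt{e_t}\bigr).
$$

*Proof.* We first show that
$$
v_t(m)\ge e_t^2,\qquad v_t(m)-\tau^2=O(e_t),\qquad v_t(m)-v_t(\mu)=O(\varepsilon^2+|\varepsilon|e_t). \tag{3}
$$
The first claim follows from the regularizer, since $a\ge1$. If $t\le\sqrt n$, then $e_t=1$ and $v_t\equiv1$, so the other two are trivial. If $t>\sqrt n$, expanding $(X_i-m)^2=(Z_i+\varepsilon)^2$ gives $v_t(m)=\min\{1,\ \sigma^2+\varepsilon^2+A_t+\varepsilon B_t\}$, where
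$$
A_t=\frac1{t-1}\sum_{i<t}(Z_i^2-\sigma^2)+\frac{an}{(t-1)^2},\qquad B_t=\frac2{t-1}\sum_{i<t}Z_i .
$$
Neither depends on $m$, and both are $O(e_t)$ on $E$, because $\sqrt n/(t-1)\le2e_t\le2$. The map $x\mapsto\min\{1,x\}$ is 1-Lipschitz and fixes $\tau^2=\sigma^2+\varepsilon^2$, so (3) follows.

The first two claims in (3) give
$$
\sigma^2\le\tau^2= v_t(m)+O(e_t)=O\bigl(\sqrt{v_t(m)}\bigr).
$$
Thus $v_t(m)$, $v_t(\mu)$, $\tau^2$ and $\sigma^2$ are all bounded below by a positive constant, and $x\mapsto x^{-1/2}$ is $O(1)$-Lipschitz above that constant. Using (3) and $\tau^2-\sigma^2=\varepsilon^2$, we get
$$
r_t(m)=O(e_t),\qquad
r_t(m)-r_t(\mu)=\Bigl(\tfrac1{\sqrt{v_t(m)}}-\tfrac1{\sqrt{v_t(\mu)}}\Bigr)-\Bigl(\tfrac1\tau-\tfrac1\sigma\Bigr)=O(\varepsilon^2+|\varepsilon|e_t).
$$
If $|\varepsilon|\le\sqrt{e_t}$, the last bound is $O(|\varepsilon|\sqrt{e_t})$. Otherwise $e_t\le|\varepsilon|\sqrt{e_t}$, and we apply the first bound to each of $r_t(m)$ and $r_t(\mu)$. ∎

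*Proof of Theorem 2.*

**One more martingale.** By Proposition 5, there is a constant $K$ with $|r_t(\mu)|\le Ke_t$ on $E$. Since $r_t(\mu)$ depends only on $X_1,\dots,X_{t-1}$, the variables
$$
D_t=r_t(\mu)\,\mathbf 1\{|r_t(\mu)|\le Ke_t\}\,Z_t
$$
are martingale differences, and $\sum_t\mathbb E[D_t^2]\le2K^2\sqrt n$ by (2). All the indicators equal $1$ on $E$. Proposition 4 therefore gives an event $F\subseteq E$ of probability at least $1-3\alpha/4$ on which
$$
\sum_{t\le s}r_t(\mu)Z_t=O(n^{1/4})\qquad\text{for all }s\le n. \tag{4}
$$
Fix a sample in $F$. The rest of the proof is deterministic.

**The wealth.** Take any $m\in[0,1]$ and $s\le n$. Put $Y_t=X_t-m=Z_t+\varepsilon$ and $x_t=\ell_t(m)Y_t$. The unclipped bet is $\eta(1/\tau+r_t(m))=O(n^{-1/2})$. So for large $n$ no bet is clipped, $|x_t|\le1/2$, and
$$
x_t=\eta\bigl(1/\tau+r_t(m)\bigr)Y_t .
$$
By Proposition 5,
$$
r_t(m)Y_t-r_t(\mu)Z_t=\bigl(r_t(m)-r_t(\mu)\bigr)Z_t+\varepsilon\, r_t(m)=O\bigl(|\varepsilon|\sqrt{e_t}\bigr).
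$$
Summing with (2) and (4) gives
$$
\sum_{t\le s}x_t=\frac\eta\tau\sum_{t\le s}Y_t+O\bigl(n^{-1/4}+n^{1/4}|\varepsilon|\bigr).
$$
Next, $\sum_{t\le n}Y_t^2=n\tau^2+O(\sqrt n)$ by the definition of $E$. Hence, by Proposition 5 and (2),
$$
\sum_{t\le s}x_t^2\le\sum_{t\le n}x_t^2=\eta^2\sum_{t\le n}\Bigl(\frac{Y_t^2}{\tau^2}+O(e_t)\Bigr)=2L+O(n^{-1/4}).
$$
For $|x|\le1/2$, the power series of the logarithm gives $\log(1+x)\ge x-x^2/2-|x|^3$. Since $\sum_t|x_t|^3=O(n^{-1/2})$, we conclude that
$$
\log W_s(m)\ge\frac\eta\tau\sum_{t\le s}Y_t-L-O\bigl(n^{-1/4}+n^{1/4}|\varepsilon|\bigr). \tag{5}
$$

**The survivors.** Suppose that $m$ survives and that $d=\bar X-m\ge0$. Then the left side of (5) is less than $L$. Multiply by $\tau/(n\eta)=O(n^{-1/2})$ and use $2L=n\eta^2$ to get
$$
\frac1n\sum_{t\le s}Y_t\le\tau\eta+O\bigl(n^{-3/4}+n^{-1/4}|\varepsilon|\bigr)\le\sigma\eta+O\bigl(n^{-3/4}+n^{-1/4}d\bigr).
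$$
The second step uses $\tau\le\sigma+|\varepsilon|$ and $|\varepsilon|\le d+|\bar X-\mu|\le d+(\alpha n)^{-1/2}$.

For $s=n$ the left side equals $d$. For large $n$ the term $O(n^{-1/4}d)$ is at most $d/2$, so $d=O(n^{-1/2})$. Substituting this back, we obtain a constant $C_1>0$ such that
$$
d\le\max_{s\le n}\frac1n\sum_{t\le s}Y_t\le\sigma\sqrt{\frac{2L}n}+C_1n^{-3/4}. \tag{6}
$$
The right side is strictly less than $\sigma\sqrt{(2+c)L/n}$ whenever
$$
n>\left(\frac{C_1}{\sigma\sqrt L\,\bigl(\sqrt{2+c}-\sqrt2\bigr)}\right)^4 .
$$
For large $n$ satisfying this condition, every $m$ in the statement is therefore rejected on $F$. Our other requirements on $n$ do not involve $c$, and $\sqrt{2+c}-\sqrt2\ge c/4$ for $c\le1$. Thus $n_0=O(c^{-4})$. ∎

**Remark 6.** Theorem 2 leaves the dependence of $n_0$ on $\alpha$ unspecified, so we chose the most elementary maximal inequality. All three martingales have deterministic bounds on their increments. Using the maximal Azuma–Hoeffding inequality instead replaces each factor $\alpha^{-1/2}$ by a multiple of $\sqrt{\log(8/\alpha)}$, with no other change.

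## B Removing the Slack

The error in (6) has order $n^{1/4}$ on the scale of the partial sums. The last $n^{3/4}$ observations fluctuate by much more than this, which lets the wealth cross the threshold before the final round.

*Proof of Theorem 3.* Let $k=\lfloor n^{3/4}\rfloor$, and for $0\le j\le k$ let $R_j=-\sum_{t=n-j+1}^nZ_t$. This is a random walk whose steps have mean $0$, variance $\sigma^2$ and absolute value at most $1$.

Work on $F$ with $n$ large, and let $m\le\bar X$ survive. Appendix A gives $d=O(n^{-1/2})$, and hence $\varepsilon=O(n^{-1/2})$. Since $\sum_{t\le n-j}Y_t=nd+R_j-j\varepsilon$, inequality (6) implies
$$
n(d-\sigma\eta)\le C_1n^{1/4}+j\varepsilon-R_j\le h-R_j\qquad\text{for all }j\le k,
$$
where $h=C_2n^{1/4}$ for a constant $C_2>0$. So if some $R_j$ exceeds $h$, every survivor satisfies $\bar X-m<\sigma\eta$, as required. It remains to show that $\mathbb P\{\max_{j\le k}R_j\le h\}\le\alpha/4$ for large $n$. We use the standard gambler's ruin argument.

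Let $H=n^{1/3}$, which is at least $h$ for large $n$. Let $T$ be the first $j\le k$ with $R_j\notin[-H,h]$, and let $T=k$ if there is none. Then $-H-1\le R_T\le h+1$. Optional stopping of the martingales $R_j$ and $R_j^2-j\sigma^2$ at the bounded time $T$ gives
$$
\mathbb E[R_T]=0,\qquad \sigma^2\,\mathbb E[T]=\mathbb E[R_T^2]\le(H+1)^2 .
$$
If the walk never exceeds $h$, then $T=k$ or $R_T<-H$. Markov's inequality, applied to the nonnegative variables $T$ and $h+1-R_T$, yields
$$
\mathbb P\Bigl\{\max_{j\le k}R_j\le h\Bigr\}\le\frac{(H+1)^2}{\sigma^2k}+\frac{h+1}{H}=O(n^{-1/12}).
$$
This is at most $\alpha/4$ for large $n$. Since $\mathbb P(F)\ge1-3\alpha/4$, a union bound completes the proof. ∎
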